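# The Critical Radius of a Scaling Trust Region Interior Point Algorithm under Degenerate Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the scaling trust region interior point algorithm of Gu and Zhu in $n$ variables, with a compact level set, globally solved subproblems, and fraction-to-the-boundary parameters bounded away from zero. For any quadratic objective, possibly indefinite, and the exact Hessian, a maximal radius above $\sqrt{n-1}$ makes every limit point a Karush–Kuhn–Tucker (KKT) point. No nondegeneracy, isolatedness or second order assumption is needed. For $C^2$ objectives, asymptotically exact Hessians and a second order condition at one limit point, a maximal radius of at least $\sqrt n$ and a suitable fraction rule give Q-superlinear convergence to a KKT point, without nondegeneracy or strict complementarity. Both constants are sharp for $n\ge4$. In particular, for every radius strictly between $\sqrt2$ and $\sqrt{n-1}$, the algorithm can converge to a nonoptimal vertex of a linear program.

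**Key words:** trust region; interior point; affine scaling; degeneracy

This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega=\{x\in\mathbf R^n\mid Ax=b,\ l\le x\le u\},\tag{1.1}$$

where $f$ is smooth, $l<u$, and bounds may be infinite. A point of $\Omega$ is *strictly feasible* if $l<x<u$. At such a point the scaling matrix $D(x)$ is diagonal, with

$$D^i(x)=\begin{cases}1&\text{if }l_i=-\infty\text{ and }u_i=+\infty,\\ \min\{x^i-l_i,\ u_i-x^i\}&\text{otherwise.}\end{cases}\tag{1.2}$$

Gu and Zhu [6] minimize a quadratic model over the part of the ellipsoid $\|D(x_k)^{-1}d\|\le\Delta_k$ that satisfies the constraints. Their Theorem 4.4, which follows Bonnans and Pola [2], says that limit points are KKT points. Its proof uses three hypotheses: isolated stationary points on every face, nondegenerate constraints, and a strong second order condition (Assumptions 5–7 of [6]).

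Nondegeneracy is a long-standing difficulty for this scaling. It is assumed, for example, by Monteiro and Wang [10]. It has been removed for linear programs by Tsuchiya and Muramatsu [16], and for convex quadratic programs by Sun [13] and by Monteiro and Tsuchiya [9]. Each of these results limits the step from above, and long affine scaling steps can indeed converge to a nonoptimal vertex [8, 14]. For indefinite quadratics, Tseng [15] proved linear convergence of the values. He also proved convergence to a KKT point for box constraints under a rank condition on the Hessian. Fast local convergence without strict complementarity is known for box constraints and a different scaling [7]. The recent theory of Bregman methods in [3] rests on a scaled Kurdyka–Łojasiewicz inequality which, as shown there, can fail for the logarithmic kernel behind (1.2).

Because the subproblem of [6] contains the bounds, its radius may exceed one. We show that nondegeneracy can then be replaced by a *lower* bound on the maximal radius, and we determine the bound. For quadratic objectives with exact Hessian, all three hypotheses disappear, and steps may go arbitrarily close to the boundary (Theorem 3.4). For $C^2$ objectives with asymptotically exact Hessians, the first two disappear and the third is replaced by positivity on a cone (Theorems 4.2 and 4.3). As in [6], subproblems are solved exactly. We make no claim about the cost of doing so.

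Section 2 states the algorithm. Section 3 proves global convergence for quadratic objectives. Section 4 treats smooth objectives and the local rate. Section 5 shows that the constants are sharp.

## 2 Algorithm

Let $T(x)$ be the cone of feasible directions of $\Omega$ at $x$. Since $\Omega$ is polyhedral, $x\in\Omega$ is a KKT point exactly when

$$\nabla f(x)^Tz\ge0\quad\text{for all }z\in T(x).\tag{2.1}$$

Write $g_k=\nabla f(x_k)$ and $D_k=D(x_k)$. Norms are Euclidean unless indicated.

**Initialization step**

Fix $0<\bar\eta<\eta_2<1$, $0<\gamma_0<\gamma_1<1<\gamma_3$, $0<\theta_{\min}<1$ and $0<\Delta_0\le\Delta_{\max}$. Take a strictly feasible $x_0$ and set $k=0$.

**Main step**

(1) Stop if $x_k$ is a KKT point. Otherwise choose a symmetric $B_k$ and a fraction $\theta_k\in[\theta_{\min},1)$.

(2) Find a global solution $d_k$ of

$$(S_k)\qquad\begin{aligned}\min\ &\psi_k(d)=g_k^Td+\tfrac12d^TB_kd\\ \text{s.t. }&Ad=0,\quad\|D_k^{-1}d\|\le\Delta_k,\quad\theta_k(l-x_k)\le d\le\theta_k(u-x_k).\end{aligned}$$

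(3) Put $\mathrm{Pred}=-\psi_k(d_k)$, $\mathrm{Ared}=f(x_k)-f(x_k+d_k)$ and $\rho_k=\mathrm{Ared}/\mathrm{Pred}$. If $\rho_k<\bar\eta$, replace $\Delta_k$ by a number in $[\gamma_0\Delta_k,\gamma_1\Delta_k]$ and return to (2).

(4) Put $x_{k+1}=x_k+d_k$. If $\rho_k\ge\eta_2$, put $\Delta_{k+1}=\min\{\gamma_3\Delta_k,\Delta_{\max}\}$. Otherwise take $\Delta_{k+1}\in[\gamma_1\Delta_k,\Delta_k]$. Increase $k$ and return to (1).

**Remark** Two details of [6] have been fixed here. First, when $\rho_k\ge\eta_2$ we take the largest radius allowed there. Second, [6] writes the bounds as $l<x_k+d<u$, so its subproblem need not have a solution. When it has one, that solution solves $(S_k)$ for all $\theta_k$ close enough to one.

We assume that the algorithm does not stop, and put

$$\bar\theta=\sup_k\theta_k\le1,\qquad\Lambda_k=\prod_{j<k}(1-\theta_j).$$

Three facts follow directly from the form of $(S_k)$.

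- **(F1)** If $Ad=0$ and $\|D_k^{-1}d\|\le\min\{\theta_{\min},\Delta_k\}$, then $d$ is feasible for $(S_k)$.
- **(F2)** If $p\in\Omega$ and $\theta_k\|D_k^{-1}(p-x_k)\|\le\Delta_k$, then $\theta_k(p-x_k)$ is feasible for $(S_k)$.
- **(F3)** $D_{k+1}^i\ge(1-\theta_k)D_k^i$, and hence $D_k^i\ge\Lambda_kD_0^i$.

## 3 Global convergence

The following assumption is in force throughout.

**Assumption 1** The function $f$ is $C^2$, the set $\mathscr L=\{x\in\Omega\mid f(x)\le f(x_0)\}$ is compact, and $\{B_k\}$ is bounded.

Let $I(x)$ be the set of coordinates of $x$ that are at a bound, and let $L(x)=\{v\mid Av=0,\ v^i=0\text{ for }i\in I(x)\}$. Call $x$ *face stationary* if $\nabla f(x)\perp L(x)$. The first lemma uses standard trust region arguments; for its second assertion compare [11].

**Lemma 3.1** Every limit point is face stationary. If $\bar x$ is isolated among the limit points, and $d_k\to0$ along every subsequence with $x_k\to\bar x$, then the whole sequence converges to $\bar x$.

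**Proof** Suppose that $\bar x$ is a limit point and $\nabla f(\bar x)^Tv<0$ for some $v\in L(\bar x)$. There are a ball $U$ about $\bar x$ and constants $c_1,c_2>0$ with the following property. For $x_k\in U$ and any trial radius $\Delta\le\Delta_{\max}$, the step $c_1\Delta v$ is feasible and shows that $\mathrm{Pred}\ge c_2\Delta$.

Trial steps have length $O(\Delta)$, so $\mathrm{Ared}-\mathrm{Pred}=O(\Delta^2)$. Hence $\rho_k\ge\eta_2$ whenever $x_k\in U$ and $\Delta$ is below a fixed positive number. (The same estimate at a non-KKT iterate shows that the loop (2)–(3) is finite.)

Summing the accepted decreases gives $\sum_{x_k\in U}\Delta_k<\infty$, and so $\sum_{x_k\in U}\|d_k\|<\infty$. Since $\bar x$ is a limit point, the sequence eventually stays in $U$. Then $\Delta_k\to0$, although sufficiently small radii are never reduced. This is a contradiction.

For the second assertion, take a closed ball about $\bar x$ containing no other limit point. If the sequence left it infinitely often, the iterates just before the exits would tend to $\bar x$, while their steps would not tend to zero. □

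Put $f_*=\lim f(x_k)$ and $F_k=f(x_k)-f_*>0$.

**Local coordinates.** When working near a face stationary point $\bar x$, we translate and reflect coordinates so that $\bar x=0$ and the active bounds read $x^i\ge0$ for $i\in I=I(\bar x)$. Put $c=\nabla f(\bar x)$ and $L=L(\bar x)$. Near $0$, the set $\Omega$ coincides with

$$T=\{v\mid Av=0,\ v^i\ge0\text{ for }i\in I\}.$$

There $D^i(x)=x^i$ for $i\in I$, and the other $D^i(x)$ are bounded away from zero. Write $v\preceq x$ if $x-v\in T$.

Let $h_1,\dots,h_m$ generate the extreme rays of the pointed cone $T\cap L^\perp$, and define

$$C(\bar x)=L+\operatorname{cone}\{h_\nu\mid c^Th_\nu=0\}.\tag{3.1}$$

Then $c\perp C(\bar x)$. For each $v\in T$ choose a decomposition

$$v=w(v)+e(v),\qquad w(v)\in C(\bar x),\quad e(v)=\sum_{c^Th_\nu\ne0}\alpha_\nu h_\nu,\quad\alpha_\nu\ge0.\tag{3.2}$$

Finally, for $0<\kappa\le1$ put

$$M_\kappa(x,B)=\max\{-\nabla f(x)^Td-\tfrac12d^TBd\mid Ad=0,\ \|D(x)^{-1}d\|\le\kappa\}.$$

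**Lemma 3.2** Let strictly feasible points $x$ tend to the face stationary point $\bar x=0$, with $B$ bounded. The following estimates hold uniformly in $\kappa$.

(i) Fix $z\in T$ with $c^Tz\ne0$. If $t\ge0$ and $tz\preceq x$, then $t=O(\|x\|)$ and $\kappa t=O(M_\kappa(x,B))$.

(ii) If $0\preceq v\preceq x$, then $\|e(v)\|=O(\|x\|)$ and $\kappa\|e(v)\|=O(M_\kappa(x,B))$.

**Proof** Since $z\notin L$, some $i\in I$ has $z^i>0$, and $t\le x^i/z^i$. Hence eventually $|tz^j|\le D^j(x)$ for all $j$. Both steps $\pm\kappa tz/\sqrt n$ are then admissible in $M_\kappa$. One of them decreases the model by at least $\kappa t(|c^Tz|-o(1))/\sqrt n$. This proves (i). For (ii), apply (i) to each term $\alpha_\nu h_\nu\preceq v\preceq x$. □

In the rest of this section $f$ is quadratic with Hessian $Q$, and $q(v)=\frac12v^TQv$. We use the identity

$$f(x+\theta(p-x))=(1-\theta)f(x)+\theta f(p)-\theta(1-\theta)q(p-x).\tag{3.3}$$

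Comparison with such convex combinations is familiar from conditional gradient and contracting trust region methods for convex problems [12]. Here we need a point $p$ inside the ellipsoid for which the last term is negligible even when $Q$ is indefinite.

Let $V$ be the finite set of strict local minimizers of (1.1) at which all $n$ coordinates are at a bound.

**Lemma 3.3** Fix $\kappa\in(0,1)$, $\delta>0$ and $R>\sqrt{n-1}$. Write $F=f(x)-f_*$, and let $\Sigma$ be the set of strictly feasible $x\in\mathscr L$ such that

$$F>0,\qquad M_\kappa(x,Q)\le F,\qquad\operatorname{dist}(x,V)\ge\delta.$$

There is $\alpha>0$ such that every $x\in\Sigma$ with sufficiently small $F$ admits $p\in\Omega$ with

$$f(p)\le f_*,\quad\|D(x)^{-1}(p-x)\|\le R,\quad\|p-x\|\le\varepsilon,\quad q(p-x)\ge-\varepsilon F,\tag{3.4}$$

where $\varepsilon=F^\alpha$. If $R=\sqrt n$, the condition on $\operatorname{dist}(x,V)$ may be omitted.

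**Proof** Let $E(t)$ be the infimum of those $\varepsilon\in(0,1]$ for which (3.4) is solvable for all $x\in\Sigma$ with $F\le t$. Put $E(t)=1$ if there are none. By the Tarski–Seidenberg theorem, $E$ is semialgebraic. A semialgebraic function that tends to zero as $t\downarrow0$ is $O(t^\beta)$ for some $\beta>0$ [1, Chapter 2]. It therefore suffices to prove $E(t)\to0$, and then to take $\alpha<\beta$.

So consider any sequence of points $x\in\Sigma$ with $F\to0$. We must solve (3.4) with $\varepsilon\to0$ along some subsequence, and we pass to subsequences freely. Assume $x\to\bar x$, so that $f(\bar x)=f_*$. The inequality $M_\kappa\le F$ gives $f(\bar x+v)\ge f_*$ for small $v\in L(\bar x)$. Thus $\bar x$ is face stationary, and we use local coordinates. By Lemma 3.2,

$$\|e(v)\|=O(F)\quad\text{whenever }0\preceq v\preceq x.\tag{3.5}$$

Call a sequence of points $p$ *good* if

$$0\preceq p\preceq x,\qquad p\to0,\qquad f(p)\le f_*,\qquad q(x-p)\ge-o(F).$$

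For good $p$, the entries of $D(x)^{-1}(x-p)$ lie in $[0,1]$ on $I$ and tend to zero off $I$.

Good points exist. If $q(w(x))\le0$, take $p=w(x)$. Then $f(p)-f_*=q(p)\le0$ and $q(x-p)=O(F^2)$. If $q(w(x))>0$, take $p=0$, since $q(x)=q(w(x))+O(F\|x\|)$. This settles the case $R=\sqrt n$, and also the case $|I|\le n-1$.

It remains to treat $|I|=n$ and $\bar x\notin V$. Now $\preceq$ is the componentwise order on the null space of $A$. Say that $p$ *touches* $x$ if $p^i=x^i$ for some $i$. A good point that touches $x$ has scaled distance at most $\sqrt{n-1}$ from $x$, as required.

*Case 1: some $z\in T$ has $c^Tz<0$.* Take a good $p$ and the largest $t$ with $p+tz\preceq x$. Lemma 3.2 gives $t=O(F)$, and $f$ decreases along $z$ near $0$. So $p+tz$ is good and touches $x$.

*Case 2: $c^Tz\ge0$ on $T$.* Since $0$ is not a strict local minimizer, there are nonzero $v\in T$ tending to $0$ with $0\le c^Tv\le-q(v)$. A limit $z$ of $v/\|v\|$ satisfies $c^Tz=0$ and $q(z)\le0$. Let $p_0$ be the largest multiple of $z$ with $p_0\preceq x$. It touches $x$, and $f(p_0)\le f_*$.

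Decompose $x-p_0=w'+e'$ as in (3.2), so that $e'=O(F)$. If $q(w')\ge-o(F)$, then $p_0$ is good. We may therefore assume that

$$q(w')\le-\varepsilon_0F\quad\text{for a fixed }\varepsilon_0>0.\tag{3.6}$$

Put $w=p_0+w'=x-e'$. Then $w\ne0$ and $c^Tw=0$. If $q(w)\le0$, let $p$ be the largest multiple of $w$ with $p\preceq x$. It touches $x$ and satisfies $0\preceq x-p\preceq e'$, so it is good.

Suppose finally that $q(w)>0$. Then $q$ vanishes at points $p_0+\sigma w'$ and $\sigma'p_0+w'$ with $\sigma,\sigma'\in[0,1)$. The vector $w$ is a positive combination of these two points. Hence

$$w=p_1+p_2,\qquad p_j\in T,\quad c^Tp_j=0,\quad q(p_j)=0\quad(j=1,2).$$

Both $p_j$ are good, because $f(p_j)=f_*$ and, for example, $q(x-p_1)=q(p_2+e')=o(F)$.

We may assume that each ratio $x^i/F$ is bounded or tends to infinity. At least two of them tend to infinity. Otherwise there is an index $i$ such that $q(v)=\frac12Q_{ii}(v^i)^2+o(F)$ uniformly for $0\preceq v\preceq x$. Then (3.6) forces $Q_{ii}<0$, and $w^i\ge w'^i$ gives $q(w)\le q(w')+o(F)<0$, a contradiction.

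Choose two indices with $x^i/F\to\infty$. At each of them,

$$\frac{x^i-p_1^i}{x^i}+\frac{x^i-p_2^i}{x^i}=1+\frac{e'^i}{x^i}=1+o(1).$$

The squares of these four nonnegative fractions sum to at most $2+o(1)$. So for one of $p_1,p_2$, the two indices together contribute at most $1+o(1)$ to the squared scaled distance. The other indices contribute at most $n-2$. The total is eventually below $R^2$. □

**Theorem 3.4** Let Assumption 1 hold, let $f$ be quadratic with $B_k=Q$, and suppose that

$$\Delta_{\max}>\bar\theta\sqrt{n-1}.$$

(i) Every limit point of $\{x_k\}$ is a KKT point of (1.1).

(ii) If $\Delta_{\max}\ge\bar\theta\sqrt n$, then $F_{k+1}\le(1+\varepsilon_k)(1-\theta_k)F_k$ for large $k$, where $\varepsilon_k\ge0$ and $\sum\varepsilon_k<\infty$. In particular $F_k=O(\Lambda_k)$, and the values converge Q-superlinearly if $\theta_k\to1$.

(iii) If $1-\theta_k=o(\Lambda_k)$, for example if $\theta_k=1-2^{-3^k}$, then every limit point is a local minimizer.

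**Proof** Since $\rho_k=1$, we have $\Delta_k=\Delta_{\max}$ for large $k$. With $\kappa=\min\{\theta_{\min},\Delta_{\max}\}$, fact (F1) then gives $M_\kappa(x_k,Q)\le F_k-F_{k+1}\le F_k$.

Suppose first that a limit point $\bar x$ lies in $V$. It is isolated among the limit points, since they all have value $f_*$. Near it, $\|d_k\|\le\Delta_{\max}\|x_k-\bar x\|$. Lemma 3.1 gives $x_k\to\bar x$, so (i) and (iii) hold. In proving these two parts we may thus assume that $\{x_k\}$ stays away from $V$.

(i) Choose $R$ with $\sqrt{n-1}<R<\Delta_{\max}/\bar\theta$. For large $k$, Lemma 3.3 supplies $p_k$ satisfying (3.4) with $\varepsilon_k=F_k^\alpha$. By (F2) and (3.3),

$$F_{k+1}\le f(x_k+\theta_k(p_k-x_k))-f_*\le(1+\varepsilon_k)(1-\theta_k)F_k.\tag{3.7}$$

Thus $F_k$ decays at least geometrically, and $\sum\varepsilon_k<\infty$. The positive numbers $G_k=F_k/\Lambda_k$ satisfy $G_{k+1}\le(1+\varepsilon_k)G_k$. They therefore converge to a finite limit.

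Suppose a subsequence tends to a point $\bar x$ with $\nabla f(\bar x)^Tz=-2\gamma<0$ for some $z\in T(\bar x)$. Fix $\eta>0$ with $\eta\|D_0^{-1}z\|\le\Delta_{\max}/\bar\theta-R$. Along the subsequence $p_k\to\bar x$, so eventually $p_k+\eta\Lambda_kz\in\Omega$. By (F3), this point satisfies the hypothesis of (F2).

Near $\bar x$ the derivative of $f$ along $z$ is at most $-\gamma$. Using $p_k+\eta\Lambda_kz$ in place of $p_k$ therefore improves (3.7) by $\gamma\eta\theta_k\Lambda_k$. Consequently

$$G_{k+1}\le(1+\varepsilon_k)G_k-\gamma\eta\theta_{\min}$$

for infinitely many $k$. This contradicts the convergence of $G_k$.

(ii) Apply Lemma 3.3 with $R=\sqrt n$. Then (3.7) and its consequences hold whether or not the sequence approaches $V$.

(iii) Here $\bar\theta=1$, and the proof of (i) gives $F_k=O(\Lambda_k)$. A KKT point of a quadratic program is a local minimizer if and only if $q(z)\ge0$ for all feasible directions $z$ orthogonal to the gradient [4]. Suppose a subsequence tends to $\bar x=0$, and some $z\in T$ has $c^Tz=0$ and $q(z)<0$.

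By (F3), $\eta\Lambda_kz\preceq x_k$ for a small fixed $\eta>0$. If $|I|<n$, put $t_k=\eta\Lambda_k$. If $|I|=n$, take the largest $t_k$ with $t_kz\preceq x_k$. In both cases $\eta\Lambda_k\le t_k\to0$, and the squared scaled distance from $x_k$ to $t_kz$ is at most $n-1+o(1)$. So (F2) applies.

Lemma 3.2 gives $c^Tx_k=c^Te(x_k)=O(\Lambda_k)$. Therefore

$$F_{k+1}\le(1-\theta_k)c^Tx_k+q\big((1-\theta_k)x_k+\theta_kt_kz\big)=t_k^2\,(q(z)+o(1))<0,$$

which is impossible. □

The value $\Delta_{\max}=10$ used in the experiments of [6] satisfies the radius hypothesis for every $n\le100$, however close the fractions are to one.

## 4 Local convergence

We return to a general $C^2$ objective and add two assumptions.

**Assumption 2** $B_k-\nabla^2f(x_k)\to0$.

**Assumption 3** At some limit point $\bar x$, the matrix $H=\nabla^2f(\bar x)$ satisfies $w^THw>0$ for all nonzero $w\in C(\bar x)$.

Assumption 3 does not presuppose that $\bar x$ is a KKT point. At a KKT point, $C(\bar x)$ is the critical cone, and the assumption is the usual second order sufficient condition. At a nondegenerate point, $C(\bar x)$ lies in the subspace on which [6] assumes positive definiteness.

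Assumption 2 is stronger than the boundedness stated in Theorem 4.4 of [6]. The proof there does, however, use $d_k^T(B_k-\nabla^2f(x_k))d_k=o(\|d_k\|^2)$.

We use local coordinates at $\bar x=0$ throughout this section.

**Lemma 4.1** Under Assumptions 1–3, $x_k\to\bar x$, and $\Delta_k=\Delta_{\max}$ for large $k$. Moreover,

$$-\psi_k(d_k)+\|e(x_k)\|+\|x_k\|^2+\|d_k\|^2=O(F_k).\tag{4.1}$$

**Proof** Consider any subsequence $x=x_k\to0$, any trial radii $\Delta\le\Delta_{\max}$, and corresponding solutions $d$. Put $\kappa=\min\{\theta_{\min},\Delta\}$, and write $x=w+e$ as in (3.2). Lemma 3.2 and (F1) give $\kappa\|e\|=O(\mathrm{Pred})$.

The step $-\kappa w/\sqrt n$ is feasible. Since $g_k=c+Hx+o(\|x\|)$ and $c^Tw=0$, it gives

$$\mathrm{Pred}\ge\frac\kappa{\sqrt n}\Big(\tfrac12w^THw-O(\|e\|)-o(\|x\|^2)\Big).$$

Assumption 3 now yields $\kappa\|x\|^2=O(\mathrm{Pred})$.

The matrix $H$ is positive definite on $L$. Hence there are constants $a,a'>0$ such that eventually

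$$d^TB_kd\ge a\|d\|^2-a'\|d_I\|^2.\tag{4.2}$$

Also $\|d_I\|^2\le\Delta^2\|x\|^2=O(\kappa\|x\|^2)$. Optimality of $d$ on the segment $[0,d]$ gives $d^TB_kd\le-g_k^Td$, and so $\mathrm{Pred}\ge\frac12d^TB_kd$. With (4.2), this shows $\|d\|^2=O(\mathrm{Pred})$.

Further, $g_k^Td\to0$, because $d$ is bounded, $d_I\to0$ and $c\perp L$. So (4.2) also gives $d\to0$. It follows that

$$\mathrm{Ared}-\mathrm{Pred}=o(\|d\|^2)=o(\mathrm{Pred}).\tag{4.3}$$

Next let $y\ne0$ be a limit point close to $0$. Each $h_\nu$ with a positive coefficient in $e(y)$ lies in $L(y)$, so $\nabla f(y)^Th_\nu=0$. For small $y$ this is incompatible with $c^Th_\nu\ne0$. Thus $y\in C(\bar x)$. Since also $y\in L(y)$, we obtain

$$0=\nabla f(y)^Ty=y^THy+o(\|y\|^2),$$

contrary to Assumption 3. So $\bar x$ is an isolated limit point, and Lemma 3.1 gives $x_k\to\bar x$.

By (4.3), every trial eventually has $\rho_k\ge\eta_2$. Hence $\Delta_k=\Delta_{\max}$ and $\mathrm{Pred}\le2F_k$ for large $k$. The estimates above give (4.1). □

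The next proof uses a truncated form of the local Karmarkar potential employed in [16].

**Theorem 4.2** Let Assumptions 1–3 hold. If $\bar\theta<1$ and $\Delta_{\max}\ge\bar\theta\sqrt{n-1}$, then $x_k\to\bar x$ and $\bar x$ is a KKT point.

**Proof** Convergence is part of Lemma 4.1. Suppose that $c^Tz<0$ for some $z\in T$. Let $t_k$ be the largest number with $t_kz\preceq x_k$. Then $x_k^j=t_kz^j$ for some $j=j(k)\in I$. Lemma 3.2 and (4.1) give $t_k\le C_1F_k$ for a constant $C_1$.

For large $k$ we have $\|D_k^{-1}(t_kz-x_k)\|\le\sqrt{n-1}$, so the step $\theta_k(t_kz-x_k)$ is feasible. By (4.1), the model error is $o(F_k)$ both at this step and at $d_k$. Since $f$ decreases along $z$ near $0$,

$$\begin{aligned}F_{k+1}&\le f((1-\theta_k)x_k)-f_*+o(F_k)\\&=(1-\theta_k)F_k-\tfrac12\theta_k(1-\theta_k)x_k^THx_k+o(F_k).\end{aligned}$$

By Assumption 3, $x_k^THx_k\ge-O(\|e(x_k)\|\,\|x_k\|)=-o(F_k)$. As $\bar\theta<1$, we obtain

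$$F_{k+1}\le(1+o(1))(1-\theta_k)F_k.\tag{4.4}$$

For $i\in I$ put $r_k^i=-d_k^i/x_k^i\in[-\Delta_{\max},\theta_k]$. Fix $K\ge C_1\|z\|_\infty$ so large that $\Delta_{\max}\|z\|_1/K<\theta_{\min}/(2C_1)$. We claim that for every large $k$,

$$x_k^i\le KF_k\quad\text{and}\quad r_k^i\le\theta_k/2\qquad\text{for some }i\in I.\tag{4.5}$$

If not, every $i\in I$ with $x_k^i\le KF_k$, including $j(k)$, has $r_k^i>\theta_k/2$. Then

$$F_k\,z^TD_k^{-2}d_k=-\sum_{i\in I}\frac{F_kr_k^iz^i}{x_k^i}+o(1)\le-\frac{\theta_{\min}}{2C_1}+\frac{\Delta_{\max}\|z\|_1}K+o(1)<0.$$

So $d_k+sz$ satisfies the ellipsoid constraint for small $s>0$. It satisfies the lower bounds indexed by $I$, because $z\in T$. All other bounds of $(S_k)$ are inactive, because $d_k\to0$. But $(g_k+B_kd_k)^Tz\to c^Tz<0$, which contradicts the optimality of $d_k$. This proves (4.5).

Define

$$W_k=\sum_{i\in I}\max\{0,\ \log(2KF_k/x_k^i)\}\ge0.$$

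By (4.4), one iteration multiplies $F_k/x_k^i$ by at most $(1+o(1))(1-\theta_k)/(1-r_k^i)$. Each term of $W_k$ therefore increases by at most $o(1)$.

For the index in (4.5), the term is at least $\log2$ and the factor is at most $(1+o(1))(1-\theta_k/2)$. That term decreases by at least $\theta_{\min}/2-o(1)$. Hence $W_k\to-\infty$, a contradiction. □

A single rule for the fractions gives both a KKT limit and a fast rate. Let $P_\Omega$ be the Euclidean projection onto $\Omega$, and put $\pi(x)=\|x-P_\Omega(x-\nabla f(x))\|$. This function is locally Lipschitz and vanishes exactly at the KKT points.

**Theorem 4.3** Let Assumptions 1–3 hold, with $\Delta_{\max}\ge\sqrt n$ and $\theta_k=\max\{\theta_{\min},1-\pi(x_k)\}$. Then $\bar x$ is a KKT point and $x_k\to\bar x$ Q-superlinearly. If $B_k=\nabla^2f(x_k)$ and $\nabla^2f$ is Lipschitz near $\bar x$, the convergence is Q-quadratic.

**Proof** Lemma 4.1 gives $x_k\to\bar x$. If $\pi(\bar x)>0$, then $\bar\theta<1$, and Theorem 4.2 yields a contradiction. So $\bar x$ is a KKT point, and $1-\theta_k=O(\|x_k\|)$.

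Now $c^Th_\nu>0$ for every generator that occurs in $e(v)$. Hence $\|e(v)\|=O(c^Tv)$ on $T$. Together with Assumption 3, this gives $a>0$ such that

$$c^Tv+\tfrac12v^THv\ge2a\|v\|^2\quad\text{for all small }v\in T.$$

The step $-\theta_kx_k$ is eventually feasible, by (F2). The vector $v_k=x_{k+1}-(1-\theta_k)x_k$ lies in $T$ and tends to zero. Put $\zeta_k=g_k-c-\theta_kB_kx_k$. For large $k$,

$$0\ge\psi_k(d_k)-\psi_k(-\theta_kx_k)=(c+\zeta_k)^Tv_k+\tfrac12v_k^TB_kv_k\ge a\|v_k\|^2-\|\zeta_k\|\,\|v_k\|.$$

Therefore

$$\|x_{k+1}\|\le(1-\theta_k)\|x_k\|+\|\zeta_k\|/a=O\big(\|g_k-c-B_kx_k\|+\|x_k\|^2\big).$$

The right side is $o(\|x_k\|)$. It is $O(\|x_k\|^2)$ for exact Lipschitz Hessians. □

## 5 Examples

The constant $\sqrt n$ in Theorems 3.4(ii) and 4.3 cannot be lowered. Minimize $\sum_ix^i$ on $[0,3]^n$ from $x_0=(1,\dots,1)$, with $B_k=0$ and $\Delta_0=\Delta_{\max}<\sqrt n$. Then

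$$x_{k+1}=\big(1-\min\{\theta_k,\Delta_{\max}/\sqrt n\}\big)x_k,$$

so the convergence is only linear, for any choice of fractions.

For the constant $\sqrt{n-1}$ we use an orbit that shrinks while pairs of coordinates are exchanged. This device is due to Mascarenhas [8]; see also [14]. Here the orbit is adjusted to a prescribed Euclidean radius.

**Theorem 5.1** Let $\sqrt2<\Delta<\sqrt{n-1}$. There are a linear program (1.1) in $n$ variables with compact $\Omega$, a strictly feasible $x_0$, and $\hat\theta<1$ with the following property. For $B_k=0$, $\Delta_0=\Delta_{\max}=\Delta$ and any fractions $\theta_k\in[\hat\theta,1)$, the iterates converge to a vertex that is not a KKT point.

Assumptions 1–3 hold, and the stationary points on every face are isolated. The same steps solve the original subproblems of [6].

**Proof** *Choice of parameters.* Put $j=\lfloor\Delta^2\rfloor-2$, so that $0\le j\le n-4$. For $0<\lambda<1/16$ and $\beta\in[4\lambda,1-5\lambda]$, consider the equation

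$$(1+\alpha-2\lambda)(\alpha+\lambda)=(1-\beta-2\lambda)(\beta-\lambda).\tag{5.1}$$

The right side is at least $3\lambda(1-6\lambda)$, with equality at both endpoints. This exceeds $2\lambda(1-\lambda)$, the value of the left side at $\alpha=\lambda$. So (5.1) has a unique solution $\alpha>\lambda$. It is continuous in $\beta$, and $\alpha<2\lambda$ at both endpoints. Put

$$N(\beta)=2+\alpha^2+\beta^2-4\lambda^2+j(1-\lambda)^2.$$

For small $\lambda$,

$$N(4\lambda)\le2+16\lambda^2+j(1-\lambda)^2<\Delta^2.$$

Here we use $\Delta^2>2$ if $j=0$, and $\Delta^2\ge j+2$ if $j\ge1$. Also $N(1-5\lambda)\to j+3>\Delta^2$ as $\lambda\to0$. We can therefore fix $\lambda$ and $\beta$ with $N(\beta)=\Delta^2$.

*The program.* We first use $j+4$ variables. Define $\omega_1,\omega_2>1$ by

$$\omega_1+\omega_1^{-1}=(1+\alpha)/\lambda,\qquad\omega_2+\omega_2^{-1}=(1-\beta)/\lambda.$$

Let $\Pi$ exchange coordinates $1,2$ and coordinates $3,4$. Put

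$$x_0=(1,\omega_1,1,\omega_2,1,\dots,1),\qquad x_k=\lambda^k\Pi^kx_0,\qquad r^i=1-\frac{x_1^i}{x_0^i},\qquad s^i=\frac{r^i}{x_0^i}.$$

Set $c=\frac12(s+\Pi s)$ and $A=(s-\Pi s)^T$. The program is

$$\min c^Tx\quad\text{s.t.}\quad Ax=0,\quad0\le x^i\le3\|x_0\|_\infty.$$

Consider a pair $(i,i+1)$ with initial values $(1,\omega)$, and put $t=\omega+\omega^{-1}$. Its entries of $r$ are $1-\lambda\omega$ and $1-\lambda/\omega$. Direct calculation gives

$$\begin{aligned}s^i+s^{i+1}&=(1+\omega^{-1})(1-\lambda(t-1)),\\ s^i-s^{i+1}&=(1-\omega^{-1})(1-\lambda(t+1)),\\ (r^i)^2+(r^{i+1})^2&=1+(1-\lambda t)^2-2\lambda^2.\end{aligned}\tag{5.2}$$

The pair contributes $(t-2)(\lambda(t+1)-1)$ to $Ax_0$, so (5.1) says that $Ax_0=0$. Since $A\Pi=-A$, all $x_k$ are strictly feasible. The last line of (5.2) gives $\|r\|^2=N(\beta)=\Delta^2$.

*The iterates.* We have $D_k=\operatorname{diag}(x_k)$. The step $d_k=x_{k+1}-x_k$ satisfies

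$$\|D_k^{-1}d_k\|=\Delta,\qquad-\lambda^kD_k^{-2}d_k=\Pi^ks=c+\tfrac12(-1)^kA^T.$$

Hence $d_k$ is the unique minimizer of $c^Td$ subject to $Ad=0$ and $\|D_k^{-1}d\|\le\Delta$. It satisfies the strict bounds of [6]. It also satisfies the bounds of $(S_k)$ when $\theta_k\ge\hat\theta=\max_ir^i\in(\frac12,1)$.

So the algorithm generates $x_k\to0$. The direction $z=(1,1,0,\dots,0)$ is feasible at $0$, and

$$c^Tz=(1+\omega_1^{-1})(\lambda-\alpha)<0.$$

The limit is therefore not a KKT point.

*The assumptions.* Assumptions 1 and 2 are clear. We have $s^1<0<s^2$ with $s^1+s^2\ne0$, and $s^3>s^4>0$. The four ratios $2c^i/A_i$, $i\le4$, are

$$\pm\frac{s^1+s^2}{s^1-s^2},\qquad\pm\frac{s^3+s^4}{s^3-s^4}.$$

The first two have modulus in $(0,1)$ and the last two have modulus above one, so all four are distinct. Also $c^i=1-\lambda\ne0$ for $i>4$.

It follows that $c^Tv\ne0$ for every nonzero $v$ of minimal support in the null space of $A$. So the objective is nonconstant on every face of positive dimension. This gives the isolatedness and $C(0)=\{0\}$, and hence Assumption 3.

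Finally, add $n-j-4$ variables with bounds $[0,3]$, each fixed at $1$ by an equality constraint. They affect none of the conclusions. □

Theorems 3.4 and 5.1 together give the exact threshold.

**Corollary 5.2** Let $\Delta_{\max}>\sqrt2$. The following are equivalent.

(a) For every quadratic problem (1.1) in $n$ variables satisfying Assumption 1, with exact Hessian and any constant fraction $\theta\in(0,1)$, all limit points of the algorithm are KKT points.

(b) $\Delta_{\max}\ge\sqrt{n-1}$.

This classification does not cover radii $\Delta_{\max}\le\sqrt2$.
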